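# ON THE UNIQUENESS OF S-FUNCTIONALS AND M-FUNCTIONALS UNDER SYMMETRIC STABLE AND RELATED HEAVY-TAILED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatsuoka and Tyler proved that the S-functionals, and the M-functionals with auxiliary scale, are unique at strictly M-concave, coordinatewise unimodal densities which are invariant under permutations and sign changes. We prove uniqueness on a class of centrally symmetric normal variance mixtures which need have neither further symmetry nor convex contours. The class is closed under convolution. It contains every full symmetric stable law and every full-rank linear image of independent t-variables. The result requires $1-\rho(e^t)/\rho(\infty)$ to be log-concave, as it is for the minimum volume ellipsoid and the biweight. This requirement is also necessary for uniqueness throughout the class in all dimensions.

We also prove the theorem of Tatsuoka and Tyler under a hypothesis strictly weaker than M-concavity. For a smaller family of $\rho$-functions, including Welsch's, we obtain uniqueness at every full symmetric self-decomposable law.

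*Key words and phrases.* Geodesic convexity, majorization, minimum volume ellipsoid, normal variance mixtures, S-estimates, self-decomposable distributions, stable distributions.

## 1. Introduction and summary

The S-functionals of multivariate location and scatter, among them the minimum volume ellipsoid (MVE), solve a nonconvex optimization problem. Their continuity, and the consistency and asymptotic normality of the corresponding estimates, are derived on the assumption that this problem has only one solution [Davies (1987), Lopuhaä (1989)]. Davies verified the assumption for unimodal elliptical distributions. Tatsuoka and Tyler (2000, Theorem 4.2) verified it, for all M-functionals with auxiliary scale, on a larger class $\mathscr P_p$ and its affine images. The densities $f$ in $\mathscr P_p$ are invariant under permutations and sign changes of the coordinates, and are M-concave, meaning that $f\circ\exp$ is Schur-concave. Their theorem still supplies the uniqueness step in recent work such as Lopuhaä (2025).

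Both hypotheses exclude standard heavy-tailed models. Permutation invariance fails for independent t-variables with unequal degrees of freedom. A factor model with more factors than coordinates, or a symmetric stable law, generally has no symmetry other than $x\mapsto-x$. M-concavity fails even for independent, identically distributed symmetric $\alpha$-stable components when $1<\alpha<2$.

The closest later results come from convex geometry. Cordero-Erausquin, Fradelizi and Maurey (2004) showed that the Gaussian measure of a symmetric convex set is log-concave under exponential rescaling of the axes. Artstein-Avidan and Katzin (2018) observed that a strict inequality of this type gives uniqueness of optimal ellipsoids. The theorem of Cordero-Erausquin and Rotem (2023) yields the nonstrict form of our Lemma 4.2 for symmetric log-concave densities, and our Condition 2.2 is taken from their paper. The logarithmic Brunn–Minkowski theorem of OpenAI (2026) gives log-concavity under scalar dilations for all symmetric log-concave measures. The models above, however, are not log-concave, and their contours need not be convex. Eskenazis, Nayar and Tkocz (2018, Theorem 13) do allow heavy tails. They treat independent normal mixtures whose log-scales have log-concave densities, with rescaling along the axes of independence. Our problem requires rescaling along arbitrary axes, and their hypothesis excludes the stable laws with $1<\alpha<2$.

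Section 2 recalls the functionals and introduces a class $\mathscr G_p$ of normal variance mixtures. It contains all full symmetric stable laws and all full-rank linear models with independent t-factors. Location is treated in Section 3.

Section 4 contains the main result, Theorem 4.1. When $1-\rho(e^t)/\rho(\infty)$ is log-concave, the functionals are unique throughout $\mathscr G_p$, and at a given scale the criterion has no other stationary point. The main tool is an inequality for normal quadratic forms in which the ellipsoid and the covariance matrix vary together, along unrelated axes. Three further results follow. Theorem 4.2 removes the log-concavity condition for members of $\mathscr G_p$ invariant under an irreducible orthogonal group. Theorem 4.3 contains the Tatsuoka–Tyler theorem for $p\ge2$ and weakens M-concavity. Theorem 4.4 covers all full symmetric self-decomposable laws, for $\rho$-functions of Welsch type.

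Section 5 shows that the condition on $\rho$, and our condition on a scalar mixing variable, cannot be weakened if all dimensions are allowed. The longer proofs are deferred to the Appendix.

## 2. Classes of functionals and distributions

### 2.1. The functionals

We always make the following assumption.

**CONDITION 2.1.** The function $\rho$ is nondecreasing on $[0,\infty)$, and $0=\rho(0)=\rho(0+)<\rho(\infty)<\infty$.

Let $X$ have an absolutely continuous distribution $F$ on $\mathbb R^p$. Put $g=1-\rho/\rho(\infty)$, and for $\mu\in\mathbb R^p$ and positive definite $V$ let
$$\Phi(\mu,V)=E\,g\{(X-\mu)'V^{-1}(X-\mu)\}.$$
Since $g$ has at most countably many jumps, $\Phi$ is continuous. Given $\sigma>0$, an *M-functional with auxiliary scale* $\sigma$ is a solution of
$$\text{maximize }\Phi(\mu,V)\quad\text{subject to }\det V=\sigma^{2p}.\tag{M}$$
Given $0<\varepsilon<1$, an *S-functional* is a solution of
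$$\text{minimize }\det V\quad\text{subject to }\Phi(\mu,V)\ge1-\varepsilon.\tag{S}$$
The MVE with coverage $1-\varepsilon$ is the case $g=1_{[0,1]}$. A general $g$ is a mixture of such steps. Indeed, let $T>0$ be independent of $X$, with $P(T\ge s)=g(s)$ at the continuity points of $g$. Then
$$\Phi(\mu,V)=P\{(X-\mu)'V^{-1}(X-\mu)\le T\}.\tag{1}$$

**CONDITION 2.2.** The function $t\mapsto g(e^t)$ is log-concave on $\mathbb R$.

Log-concave functions are allowed to vanish. Condition 2.2 holds for the MVE, the biweight $g(s)=(1-s)_+^3$, Welsch's function $g(s)=e^{-s}$ and the Geman–McClure function $g(s)=1/(1+s)$. It is unaffected by tuning constants.

### 2.2. A class of normal variance mixtures

Throughout, $Z$ is a standard normal vector independent of all mixing variables. A distribution is *full* if it is not carried by a hyperplane.

**DEFINITION 2.1.** A random $p\times p$ matrix is *elementary* if it has the form
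$$\Sigma=\sum_{j=1}^m e^{\varphi_j(\xi)}M_j.\tag{2}$$
Here the $M_j$ are fixed positive semidefinite matrices, the random vector $\xi$ has a log-concave density on an open convex set, and the $\varphi_j$ are convex on that set. Let $\mathscr V_p$ consist of all limits in distribution of elementary matrices. Let $\mathscr G_p$ consist of the laws of $\Sigma^{1/2}Z$, where $\Sigma\in\mathscr V_p$ is almost surely positive definite.

The $M_j$ need not commute, and their coefficients need not be independent.

**LEMMA 2.1.**

(a) *If $\Sigma\in\mathscr V_p$ and $A$ is $q\times p$, then $A\Sigma A'\in\mathscr V_q$. If $\Sigma_1,\Sigma_2\in\mathscr V_p$ and $W\in\mathscr V_1$ are independent, then $\Sigma_1+\Sigma_2$ and $W\Sigma_1$ belong to $\mathscr V_p$.*

(b) *A random variable $W>0$ has the law of an elementary variable if*
$$t\mapsto P(W\le e^t)\quad\text{is log-concave}.\tag{3}$$

(c) *Let $N$ be a measure on the nonzero positive semidefinite matrices with $\int\log(1+\operatorname{tr}M)\,N(dM)<\infty$. Let $(s_k,M_k)$ be the points of a Poisson process with intensity $ds\,N(dM)$, $s>0$. Then $\sum_ke^{-s_k}M_k\in\mathscr V_p$.*

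(d) *Every full symmetric $\alpha$-stable law on $\mathbb R^p$, $0<\alpha\le2$, belongs to $\mathscr G_p$.*

Property (3) holds whenever $\log W$ has a log-concave density, as it does for gamma, inverse gamma and generalized inverse Gaussian $W$. By (a), $\mathscr G_p$ therefore contains the law of
$$X=A_1Y_1+\cdots+A_mY_m,\qquad\operatorname{rank}[A_1,\dots,A_m]=p,\tag{4}$$
for independent symmetric $Y_j$ with normal, t, Laplace, generalized hyperbolic or full stable distributions. The number, types and dimensions of the factors are arbitrary.

## 3. Uniqueness of location

For location, neither Condition 2.2 nor the structure (2) is needed.

**LEMMA 3.1.** *Let $X=\Sigma^{1/2}Z$, where $\Sigma$ is any almost surely positive definite random matrix. For $\mu\ne0$ and every $V$,*
$$\Phi(\mu,V)<\Phi(0,V).\tag{5}$$
*Moreover, $\liminf_{a\uparrow1}\{\Phi(a\mu,V)-\Phi(\mu,V)\}/(1-a)>0$.*

Thus every solution of (M) or (S) is centered at the origin, and it remains to compare concentric ellipsoids.

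## 4. Joint uniqueness results

### 4.1. Distributions with central symmetry only

For a vector $t$, write $D_t=\operatorname{diag}(e^{t_1},e^{t_2},\dots)$. For a positive semidefinite matrix $S$, put
$$K(S)=E\,g(Z'SZ).$$
This function is positive and bounded, and depends only on the eigenvalues of $S$. It is continuous, because $Z'SZ$ has no atoms when $S\ne0$ and $g$ is continuous at zero.

**LEMMA 4.1.** *Under Conditions 2.1 and 2.2, for any $p\times m$ matrix $A$, the function*
$$(t,s)\mapsto K(D_t^{1/2}AD_sA'D_t^{1/2})$$
*is log-concave on $\mathbb R^p\times\mathbb R^m$ and nonincreasing in each $s_j$.*

Here $t$ describes the ellipsoid and $s$ the variances of the factors. Joint log-concavity allows us to integrate out $s$, a device used by Eskenazis, Nayar and Tkocz (2018). Monotonicity allows $s$ to be a convex function of a log-concave vector. That observation is in the spirit of the multivariate increasing failure rate class of Savits (1985).

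**LEMMA 4.2.** *Let $F\in\mathscr G_p$, and let $\rho$ satisfy Conditions 2.1 and 2.2. For every nonsingular $B$,*
$$t\mapsto\log\Phi(0,BD_{-t}B')\quad\text{is strictly concave on }\mathbb R^p.\tag{6}$$

Any two positive definite matrices can be written as $BB'$ and $BD_{-t}B'$. So (6) is strict geodesic concavity, the property behind the uniqueness of the monotone M-functionals of scatter [see Dümbgen and Tyler (2016)]. For bounded $\rho$ it cannot be checked one observation at a time, and it has to come from the distribution. It leads to our main result.

**THEOREM 4.1.** *Let $F\in\mathscr G_p$, and let $\rho$ satisfy Conditions 2.1 and 2.2.*

(a) *For every $\sigma>0$, problem* (M) *has exactly one solution, and its location is $0$.*

(b) *For every $0<\varepsilon<1$, problem* (S) *has exactly one solution, and its location is $0$.*

(c) *On the set $\det V=\sigma^{2p}$, the function $\Phi$ has no local maximum or stationary point other than the solution in* (a).

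In particular, the MVE of every coverage is unique at all full symmetric stable laws and at all the models (4). By equivariance the same holds for their translates.

An MM-functional solves (M) at the scale given by a preliminary S-functional. It is therefore unique when both $\rho$-functions satisfy the two conditions. For the CM-functionals of Kent and Tyler (1996), part (a) reduces uniqueness to a univariate problem in $\sigma$, which we do not address.

### 4.2. Arbitrary $\rho$-functions

Suppose that, among ellipsoids of each given volume, the centered ball alone has the largest probability. Then (1) shows, under Condition 2.1 only, that
$$\text{for every }\sigma>0,\text{ the only solution of (M) is }(0,\sigma^2I).\tag{7}$$
Whenever (7) holds, (S) has the single solution $(0,\sigma^2I)$, with the least $\sigma$ for which $\Phi(0,\sigma^2I)\ge1-\varepsilon$.

A group of orthogonal matrices is *irreducible* if it leaves no proper nonzero subspace invariant.

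**THEOREM 4.2.** *Let $F$ be a mixture of members of $\mathscr G_p$, each invariant under some irreducible group of orthogonal matrices. Then* (7) *holds for every $\rho$ satisfying Condition 2.1.*

To prove this, apply Theorem 4.1(a) to one component, with $g=1_{[0,1]}$. The optimal $V$ is unique, so it commutes with the group. Its eigenspaces are then invariant, and $V=\sigma^2I$. The ball is thus strictly optimal at every volume, and this property survives mixing.

An example is $X=\sum_{j=0}^pY_ja_j$, where the $a_j$ are the vertices of a centered regular simplex and the $Y_j$ are independent copies of a t-variable.

We now return to the group of permutations and sign changes, and drop the normal mixture structure.

**CONDITION 4.1.** The density $f$ is invariant under permutations and sign changes, and is nonincreasing in each $|x_i|$. Moreover,
$$(\log|X_1|,\dots,\log|X_p|)\overset d=(\varphi(\xi_1),\dots,\varphi(\xi_p)),$$
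where $\varphi$ is strictly increasing and convex on an open interval $J$, and $\xi$ has a Schur-concave density $q$ on $J^p$.

**THEOREM 4.3.** *Let $p\ge2$, and assume Conditions 2.1 and 4.1. Then* (7) *holds in each of the following cases.*

(i) *$\rho$ is strictly increasing.*

(ii) *Off the coordinate hyperplanes, $f$ is strictly decreasing in $|x_i|$ on the region $|x_i|\ge\max_{j\ne i}|x_j|$. In addition, either $q$ is strictly Schur-concave or $\varphi$ is strictly convex.*

The Tatsuoka–Tyler theorem is the case $\varphi(t)=t$. Then $q(\xi)=2^pf(e^\xi)\exp(\sum\xi_i)$, which is (strictly) Schur-concave exactly when $f$ is (strictly) M-concave. Strict M-concavity also gives the first requirement in (ii), since for $x_1\ge x_2>0$ and $c>1$,
$$f(cx_1,x_2,\dots)\le f(cx_1,x_2/c,\dots)<f(x_1,x_2,\dots).$$

**REMARK.** Monotonicity in each $|x_i|$ is used in their proof, and we regard it as part of the definition of $\mathscr P_p$. It does not follow from M-concavity, as $f(x)\propto(x_1\cdots x_p)^2e^{-x'x}$ shows.

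The gain is easiest to see for independent components with a common symmetric unimodal density $f_1$. Here M-concavity means that $f_1(e^t)$ is log-concave. Condition 4.1 needs only that $P(|X_1|\le e^t)$ be log-concave. To see this, take $\varphi$ to be the inverse of its logarithm, so that $q(\xi)=\exp(\sum\xi_i)$ on $(-\infty,0)^p$. Case (ii) applies if that logarithm is strictly concave and $f_1$ is strictly decreasing on $(0,\infty)$. Section 5 shows that the new hypothesis is strictly weaker.

### 4.3. Self-decomposable distributions

The law of $X$ is *self-decomposable* if, for every $0<b<1$, it is the law of $bX+Y_b$ for some $Y_b$ independent of $X$. These are exactly the limit laws of normalized sums of independent, asymptotically negligible random vectors [Sato (1999), Theorem 15.3]. They need not be normal mixtures. For a smaller family of $\rho$-functions we can treat all the full symmetric ones.

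**THEOREM 4.4.** *Let $F$ be full, symmetric about $0$ and self-decomposable. Suppose that $g(s)=Ee^{-sW}$, where $W>0$ satisfies* (3). *Then* (5), (6) *and conclusions* (a) *and* (b) *of Theorem 4.1 hold.*

A constant $W$ gives Welsch's function, and an exponential $W$ gives the Geman–McClure function.

## 5. Some comments on the conditions

Condition 2.2 does not appear in the Tatsuoka–Tyler theorem. Once permutation invariance is given up, it becomes necessary, even for independent components.

**THEOREM 5.1.** *Suppose $\rho$ satisfies Condition 2.1 but not Condition 2.2. Then, for some $p$, there is an $F\in\mathscr G_p$ with independent components at which* (M) *has more than one solution for some $\sigma$, and* (S) *has more than one solution for some $\varepsilon$.*

Theorems 4.1 and 5.1 therefore characterize the $\rho$-functions which give uniqueness on all the classes $\mathscr G_p$. They also show that (3) is the exact condition on a scalar mixing variable.

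**COROLLARY 5.1.** *Let $W>0$. The MVE of $\sqrt W X$ is unique for every coverage, every $p$ and every $X$ independent of $W$ with law in $\mathscr G_p$ if and only if $W$ satisfies* (3).

Indeed, put $g(s)=P(sW\le1)$. By Lemma 3.1 only centered ellipsoids matter, so the MVEs of $\sqrt WX$ are the S-functionals of $X$ for this $g$. For this $g$, Condition 2.2 is the same as (3).

As an illustration, take $p\ge2$ independent copies of a symmetric $\alpha$-stable variable with $1<\alpha<2$. As $x\to\infty$, the standard density satisfies
$$f_1(x)=c_1x^{-\alpha-1}+(c_2+o(1))x^{-2\alpha-1},$$
with $c_1>0$ and $c_2=-\Gamma(2\alpha+1)\sin(\pi\alpha)/(2\pi)>0$ [Zolotarev (1986), Section 2.5]. Hence $\log f_1(e^t)+(\alpha+1)t$ approaches a finite limit from above, which a concave function cannot do. So the joint density is not M-concave. Its contours are not convex either, since $f_1(x/2)^2<f_1(x)f_1(0)$ for large $x$.

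Nevertheless, Theorems 4.1 and 4.2 apply to this law. So does Theorem 4.3(ii), because $f_1$ is a normal mixture and Lemma 4.2 with $p=1$ makes $\log P(|X_1|\le e^t)$ strictly concave.

All our results assume central symmetry. We also do not know whether Theorem 4.4 extends to every $\rho$ satisfying Condition 2.2, and in particular to the MVE.

## APPENDIX

We use two facts repeatedly. The first is Prékopa's (1973) theorem: integrating a log-concave function over some of its variables leaves a log-concave function. The second is a composition rule: if a log-concave function is nonincreasing in certain arguments, it remains log-concave when convex functions are substituted for them.

**PROOF OF LEMMA 2.1.** (a) The three operations preserve the form (2), since the joint density of independent log-concave vectors is log-concave. They also preserve convergence in distribution.

(b) Put $H(t)=\log P(W\le e^t)$ and $\varphi(\xi)=\inf\{t:H(t)\ge\xi\}$ for $\xi<0$. This function is finite, and its epigraph $\{(\xi,t):\xi<0,\ H(t)\ge\xi\}$ is convex. If $U$ is uniform on $(0,1)$, then $W\overset d=\exp\varphi(\log U)$, and $\log U$ has a log-concave density.

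(c) The series converges almost surely, because $\iint\min(1,e^{-s}\operatorname{tr}M)\,ds\,N(dM)<\infty$. The class $\mathscr V_p$ is closed under limits in distribution. Discarding the points with $\operatorname{tr}M_k\notin[1/n,n]$ and letting $n\to\infty$, we may assume that $N$ is finite with compact support. Rounding the $M_k$ to a finite $\delta$-net of the support changes the sum by at most $\delta\sum e^{-s_k}$ in norm. So we may also assume that $N$ is carried by finitely many matrices $M_j$.

The sum is then $\sum_j\sum_ke^{-s_{jk}}M_j$, where the $s_{jk}$ are partial sums of independent exponential variables. In each truncation of this series, the exponents are linear functions of a vector with a log-concave density. The truncations are therefore elementary.

(d) The case $\alpha=2$ is trivial. Otherwise the characteristic function is $\exp\{-\int|u'\theta|^\alpha\gamma(d\theta)\}$ for a finite measure $\gamma$ on the unit sphere. In (c), let $N$ be the image of $c\,r^{-1-\alpha/2}dr\,\gamma(d\theta)$ under $(r,\theta)\mapsto r\theta\theta'$, and call the sum $\Sigma$. The characteristic function of $\Sigma^{1/2}Z$ is
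$$Ee^{-u'\Sigma u/2}=\exp\Big\{-c\iiint\big(1-e^{-e^{-s}r(u'\theta)^2/2}\big)r^{-1-\alpha/2}\,dr\,ds\,\gamma(d\theta)\Big\}.$$
By scaling, the integral over $r$ and $s$ is a finite positive multiple of $|u'\theta|^\alpha$. A suitable $c$ thus gives the required law. Since that law is full, its characteristic function is at most $e^{-c'|u|^\alpha}$ for some $c'>0$. Hence $\int e^{-u'\Sigma u/2}du<\infty$ almost surely, and $\Sigma$ is almost surely positive definite. □

**PROOF OF LEMMA 3.1.** Condition on $\Sigma$ and $T$ in (1), and let $k(a)$ be the conditional probability at $(a\mu,V)$. This is the normal measure of a translated ellipsoid. It is positive, even and real analytic in $a$, and it tends to zero at infinity. By Prékopa's theorem it is log-concave. An analytic concave function which is not affine is strictly concave, so $k'(a)<0$ for $a>0$. Taking expectations gives (5). Fatou's lemma, applied to the nonnegative quotients $\{k(a)-k(1)\}/(1-a)$, gives the second assertion. □

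**PROOF OF LEMMA 4.1.** Monotonicity holds because the quadratic form is nondecreasing in each $s_j$. For log-concavity we may assume that $A$ has rank $p$. Otherwise we append the columns of $\delta I$ and let $\delta\to0$.

For $\ell\in\mathbb R^p$ put $\kappa(\ell)=E\,g(\sum e^{\ell_i}Z_i^2)$. This function is permutation invariant and nonincreasing in each argument. It is also log-concave, by the argument of Yu (2011, Theorem 1). Namely, $\log Z_i^2$ has a log-concave density, proportional to $\exp(y/2-e^y/2)$. The function $g(\sum e^{\ell_i+y_i})$ is log-concave in $(\ell,y)$, by Condition 2.2 and the convexity of $\log\sum e^{\ell_i+y_i}$. So Prékopa's theorem applies.

Take two points $(t^0,s^0)$ and $(t^1,s^1)$, with midpoint $(\bar t,\bar s)$. Let $S_0$, $S_1$ and $\bar S$ be the corresponding arguments of $K$. Let $\ell^0$, $\ell^1$ and $\bar\ell$ list the logarithms of their eigenvalues in decreasing order. With $B_i=D_{t^i}^{1/2}AD_{s^i}^{1/2}$, we have $S_i=B_iB_i'$ and
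$$B_0B_1'=D_{t^0}^{1/2}AD_{\bar s}A'D_{t^1}^{1/2}.$$
Both this matrix and $\bar S$ are similar to $D_{\bar t}AD_{\bar s}A'$, so they have the same eigenvalues.

By the inequalities of Weyl and Horn [Marshall and Olkin (1979), Chapter 9], the product of the $k$ largest eigenvalues of $B_0B_1'$ is at most the product of the $k$ largest singular values of $B_0$ times the same product for $B_1$. Thus
$$\sum_{i\le k}\bar\ell_i\le\sum_{i\le k}\frac{\ell_i^0+\ell_i^1}{2},\qquad k=1,\dots,p.$$
This weak majorization implies that $\bar\ell\le v$ coordinatewise, for some convex combination $v$ of permutations of $(\ell^0+\ell^1)/2$ [Marshall and Olkin (1979), Chapters 2 and 5]. The three properties of $\kappa$ now give
$$K(\bar S)=\kappa(\bar\ell)\ge\kappa(v)\ge\kappa\Big(\frac{\ell^0+\ell^1}2\Big)\ge\{K(S_0)K(S_1)\}^{1/2}.$$
Since $K$ is continuous, this midpoint inequality suffices. □

**PROOF OF LEMMA 4.2.** By Lemma 2.1(a) we may replace $X$ by $B^{-1}X$, and so take $B=I$. Then
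$$\Psi(t):=\Phi(0,D_{-t})=E\,K(\Sigma^{1/2}D_t\Sigma^{1/2})=E\,K(D_t^{1/2}\Sigma D_t^{1/2}).$$
Suppose first that $\Sigma$ is elementary, possibly singular. Splitting the $M_j$ into matrices of rank one gives $\Sigma=AD_{\varphi(\xi)}A'$, where each component of $\varphi$ is convex. By Lemma 4.1 and the composition rule, the last integrand is log-concave in $(t,\xi)$. Its expectation is log-concave in $t$ by Prékopa's theorem. Since $K$ is bounded and continuous, this conclusion passes to every $\Sigma\in\mathscr V_p$.

For strictness, we show that $\Psi$ is analytic along each line $t=t^0+\tau h$, $h\ne0$. Let $\tau$ range over the complex strip $|\operatorname{Im}\tau|\max_i|h_i|<\pi/4$. Fix a positive definite $\Sigma$, and put $S=\Sigma^{1/2}D_t\Sigma^{1/2}$. In the strip, $|\operatorname{Im}e^{t_i}|<\operatorname{Re}e^{t_i}$. Therefore
$$S=R^{1/2}(I+\mathrm iC)R^{1/2},$$
where $R=\operatorname{Re}S$ is positive definite and $C$ is real symmetric with $\|C\|\le1$. It follows that
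$$|\det S|\ge\det R,\qquad\operatorname{Re}S^{-1}=R^{-1/2}(I+C^2)^{-1}R^{-1/2}\ge\tfrac12R^{-1}.$$
Consider
$$(2\pi)^{-p/2}(\det S)^{-1/2}\int g(y'y)\,e^{-y'S^{-1}y/2}\,dy,$$
with $(\det S)^{-1/2}=(\det\Sigma)^{-1/2}\exp(-\sum t_i/2)$. This expression is holomorphic in the strip and equals $K(S)$ for real $\tau$. By the two inequalities above, its modulus is at most $2^{p/2}$ for every $\Sigma$. Its expectation over $\Sigma$ is therefore holomorphic too.

If $\log\Psi$ were affine on a segment of the line, it would now be affine on the whole line. Being bounded above, it would be constant. But choose $i$ with $h_i\ne0$. Then $0<\Psi(t)\le E\,g(e^{t_i}X_i^2)\to0$ as $\tau h_i\to\infty$, a contradiction. □

**PROOF OF THEOREM 4.1.** Parts (a) and (b) use only absolute continuity, (5) and (6). By (5), we may restrict both problems to $\mu=0$.

As $\lambda\downarrow0$, the continuous functions $u\mapsto E\,g\{(u'X)^2/\lambda\}$ decrease to zero on the unit sphere. The convergence is uniform by Dini's theorem. Hence a positive lower bound on $\Phi(0,V)$ keeps the smallest eigenvalue of $V$ away from zero. Together with an upper bound on $\det V$, it confines $V$ to a compact set of positive definite matrices. Since $\Phi(0,V)>0$ and $\Phi(0,\lambda I)\to1$ as $\lambda\to\infty$, both problems have solutions.

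Write two distinct matrices of equal determinant as $BB'$ and $BD_{-t}B'$, so that $\sum t_i=0$. Along the path $BD_{-\tau t}B'$, $0\le\tau\le1$, the determinant is constant and $\log\Phi$ is strictly concave. The endpoints therefore cannot both solve (M), which proves (a).

All solutions of (S) have the same determinant. Each of them solves (M) for that determinant, since a pair with a larger value of $\Phi$ could be shrunk slightly and remain feasible. This proves (b).

For (c), Lemma 3.1 excludes the points with $\mu\ne0$. If $(0,V)$ is not the solution, follow the path above from $V$ to the solution. Along it, $\log\Phi$ is concave and ends at a larger value, so its initial derivative is positive. □

**PROOF OF THEOREM 4.3.** Absorb $\sigma$ into $\rho$. Let $Q_0(x)=(x-\mu)'V^{-1}(x-\mu)$, where $\det V=1$ and $(\mu,V)\ne(0,I)$. We must show that $E\,g(Q_0(X))<E\,g(X'X)$.

We begin with the symmetrization behind Lemma 3.4 of Tatsuoka and Tyler (2000). For $k=1,\dots,p$, complete the square in $x_k$:
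$$Q_{k-1}(x)=a_k\{x_k-c_k(y)\}^2+R_k(y).$$
Here $y$ denotes the other coordinates and $c_k$ is affine. Set $Q_k(x)=a_kx_k^2+R_k(y)$. This is an affine change of variables with determinant one, and it preserves evenness in $x_1,\dots,x_{k-1}$. Hence $Q_p(x)=\sum\lambda_ix_i^2$ with $\prod\lambda_i=1$. The coordinate slices of $f$ are symmetric and unimodal, so $P\{Q_k(X)\le r\}$ is nondecreasing in $k$ for every $r$. There are two cases.

*Case 1: $Q_p(x)=x'x$.* Let $k\ge1$ be the first index with $Q_k(x)=x'x$. Then $Q_{k-1}(x)=\{x_k-c_k(y)\}^2+y'y$, and $c_k(y)\ne0$ for almost every $y$.

Under (i), for $b>0$ and $c\ne0$,
$$\int_{-b}^bg\{(v-c)^2+y'y\}\,dv<\int_{-b}^bg(v^2+y'y)\,dv.$$
Each slice of $f$ is a mixture of indicators of such intervals, so step $k$ is strict.

Under (ii), fix $r>0$ and $y'y<r/2$, and put $b=(r-y'y)^{1/2}>|y|$. The slice of $f$ at $y$ is strictly smaller outside $[-b,b]$ than anywhere inside it. Shifting this interval therefore loses mass. So step $k$ is strict for every $r$, and (1) applies.

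*Case 2: the $\lambda_i$ are not all equal.* Suppose $\lambda_1=\lambda e^t$ and $\lambda_2=\lambda e^{-t}$ with $t\ne0$, and put
$$Y_t=\lambda(e^tX_1^2+e^{-t}X_2^2)+\sum_{i>2}\lambda_iX_i^2.$$
It suffices to prove that $E\,g(Y_t)<E\,g(Y_0)$. Indeed, we may then repeatedly replace the largest and smallest coefficients by their geometric mean. Each replacement lowers $\sum(\log\lambda_i)^2$ by half the squared range of the $\log\lambda_i$. The coefficients therefore converge to $(1,\dots,1)$, and continuity finishes the proof.

Condition on $c=(\xi_1+\xi_2)/2$ and on $\xi_3,\dots,\xi_p$. By Schur-concavity, $u=(\xi_1-\xi_2)/2$ has a symmetric conditional density which is nonincreasing in $|u|$. The event $Y_t\le r$ becomes $u\in I_t=\{u:h(t,u)\le r'\}$, where $r'$ does not depend on $t$ and
$$h(t,u)=e^{t+2\varphi(c+u)}+e^{-t+2\varphi(c-u)}.$$
The function $h$ is convex, and $h(-t,-u)=h(t,u)$. Hence $I_0$ is a symmetric interval containing $(I_t-I_t)/2$, and so it is at least as long as $I_t$. Consequently,
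$$P(Y_t\le r)\le P(Y_0\le r)\quad\text{for all }r>0.\tag{8}$$

Assume (i), and suppose that $E\,g(Y_t)=E\,g(Y_0)$. Since $T$ has full support, (8) forces $Y_t\overset d=Y_0$. By exchangeability, $Y_{-t}\overset d=Y_0$ as well. A bounded difference of two identically distributed variables has mean zero, as truncation shows. So both variables $\log Y_{\pm t}-\log Y_0$ have mean zero. This is impossible, because $Y_tY_{-t}>Y_0^2$ almost surely by the Cauchy–Schwarz inequality.

Assume (ii). Then $f>0$, so $\varphi$ maps $J$ onto $\mathbb R$ and the intervals $I_t$ are compact. Also $q>0$ almost everywhere, since $\varphi$ is locally bi-Lipschitz. Fix $r>0$. With positive probability the conditioning values give $h(0,0)<r'$. In that case $I_0=[-b,b]$, with $b>0$ and $h(0,b)=r'$. Suppose that $I_t$ and $I_0$ have equal conditional probabilities. Then $I_t=[u_1,u_2]$ with $u_2-u_1=2b$.

If $\varphi$ is strictly convex, then so is $h$, and
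$$h(0,b)<\tfrac12\{h(t,u_2)+h(-t,-u_1)\}\le r',$$
a contradiction. If $q$ is strictly Schur-concave, the conditional density is strictly decreasing in $|u|$. This forces $u_2=-u_1=b$, and the same display holds because $h$ is strictly convex in $t$. Hence (8) is strict for every $r$, and (1) completes the proof. □

**PROOF OF THEOREM 4.4.** A full self-decomposable law is absolutely continuous [Sato (1999), Theorem 27.13]. By Theorem 17.5 of the same book and symmetry, its characteristic function is
$$\chi(u)=\exp\Big\{-u'M_0u-\int\!\!\int_0^1\{1-\cos(r\,u'a)\}\frac{dr}r\,N(da)\Big\}>0,\tag{9}$$
where $M_0$ is positive semidefinite and $N$ is a Lévy measure with a finite logarithmic moment at infinity.

For $w>0$ and $Y\sim N_p(0,2wV^{-1})$,
$$E\exp\{-w(X-\mu)'V^{-1}(X-\mu)\}=E\{\chi(Y)\cos(Y'\mu)\}.$$
The right side is uniquely maximized at $\mu=0$. Averaging over $W$ gives (5).

Let $\mathscr A$ be the weak closure of the laws of finite sums $\sum a_jU_j$. Here the $a_j$ are vectors, and the $U_j$ are independent with densities $(\beta_j/2)|z|^{\beta_j-1}$ on $[-1,1]$, $0<\beta_j<1$. We claim that $F\in\mathscr A$. Approximations of this kind are familiar from the study of unimodality; compare Wolfe (1978).

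The class $\mathscr A$ is closed under convolution, and it contains the centered normal laws by the central limit theorem. If $\beta_1=\theta/n$, then
$$\{E\cos(vU_1)\}^n\to\exp\Big\{-\theta\int_0^1(1-\cos rv)\frac{dr}r\Big\}.$$
So $\mathscr A$ contains (9) whenever $N$ has finite support. Truncating $N$ to $1/n\le|a|\le n$ and then discretizing proves the claim.

We next show that $L(t)=E\exp(-X'D_tX)$ is log-concave. By the claim, it suffices to take $X=AU$, with $U=(U_1,\dots,U_m)'$. Since $|z|^{\beta-1}$ is a constant multiple of $\int\exp\{-e^sz^2+(1-\beta)s/2\}\,ds$,
$$L(t)=\text{const}\int_{\mathbb R^m}e^{\sum(1-\beta_j)s_j/2}\int_{[-1,1]^m}e^{-z'D_sz-(Az)'D_t(Az)}\,dz\,ds.$$
After a change of variables, the theorem of Cordero-Erausquin, Fradelizi and Maurey (2004) states that $v\mapsto\int_Ce^{-x'D_vx}dx$ is log-concave for every symmetric convex set $C$. Apply it to
$$C=\{(z,y):\|z\|_\infty\le1,\ \|y-Az\|_\infty\le\delta\},$$
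divide by $(2\delta)^p$, and let $\delta\to0$. This shows that the inner integral is log-concave in $(s,t)$. By Prékopa's theorem, $L$ is log-concave.

Write $W=e^{\varphi(\xi)}$, as in Lemma 2.1(b). Then $\Phi(0,D_{-t})=E\,L(t+\varphi(\xi)\mathbf 1)$. Since $L$ is nonincreasing, this is log-concave by the composition rule and Prékopa's theorem.

The function $g$ is bounded and holomorphic in the right half-plane. Hence $E\,g(X'D_tX)$ is analytic along lines, and strictness follows as in Lemma 4.2. The hypotheses are preserved by nonsingular linear maps, so (6) holds. The proof of Theorem 4.1(a) and (b) now applies. □

**PROOF OF THEOREM 5.1.** Put $G(t)=\log g(e^t)$. Since $G$ is nonincreasing and not concave, there are $t_1<t_2<t_3$ with $G(t_3)>-\infty$ and
$$G(t_2)<\frac{t_3-t_2}{t_3-t_1}G(t_1)+\frac{t_2-t_1}{t_3-t_1}G(t_3).\tag{10}$$
In particular, $G(t_1)>G(t_2)$. Moving $t_1$ and $t_3$ slightly to the left and $t_2$ slightly to the right preserves (10). We may thus assume that $G$ is continuous at all three points.

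For $n\ge1$ and $c>0$, let $p=n+1$ and
$$X=\big(Z_1/\sqrt n,\dots,Z_n/\sqrt n,\ e^{-n\zeta/(2c)}Z_0\big)',$$
where $\zeta$ is standard exponential. Its components are independent, and its law is in $\mathscr G_p$. Take $\sigma^{2p}=e^{-nt_3}$, and suppose that (M) has a unique solution for every $n$ and $c$.

By invariance under $O(n)\times O(1)$, that solution has $\mu=0$ and $V^{-1}=\operatorname{diag}(e^tI_n,e^{n(t_3-t)})$. So, with $Q_n=n^{-1}\sum_{i=1}^nZ_i^2$, the function
$$\Psi_{n,c}(t)=E\,g\big\{e^tQ_n+e^{n(t_3-t-\zeta/c)}Z_0^2\big\}$$
has a unique maximizer $\tau_n(c)$. This function is positive and jointly continuous in $(c,t)$. It tends to zero as $|t|\to\infty$, locally uniformly in $c$. Hence $\tau_n$ is continuous.

Let $n\to\infty$ and $c_n\to c>0$. Then $Q_n\to1$. The second term in the braces tends to $0$ if $\zeta>c(t_3-t)$, and to $\infty$ if $\zeta<c(t_3-t)$. Therefore
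$$\Psi_{n,c_n}(t_i)\to\exp\{G(t_i)-c(t_3-t_i)\},\qquad i=1,2,3.\tag{11}$$
Dropping one or the other term in the braces also gives
$$\limsup_n\sup_{t\ge t_2}\Psi_{n,c}(t)\le e^{G(t_2)},\qquad\limsup_n\sup_{t\le t_2}\Psi_{n,c}(t)\le e^{-c(t_3-t_2)}.\tag{12}$$

Choose $0<c'<c''$ with $G(t_1)-c'(t_3-t_1)>G(t_2)$ and $-c''(t_3-t_2)<G(t_3)$. By (11) and (12), $\tau_n(c')<t_2<\tau_n(c'')$ for large $n$. So $\tau_n(c_n)=t_2$ for some $c_n\in[c',c'']$. Along a subsequence $c_n\to c$, and (11) yields
$$G(t_2)+ct_2\ge G(t_i)+ct_i,\qquad i=1,3.$$
This contradicts (10). Thus, for some $n$ and $c$, the solution of (M) is not unique. A solution exists, by Lemma 3.1 and the compactness argument in the proof of Theorem 4.1, so there are at least two.

Let $1-\varepsilon$ be the maximum value in this problem. The density of $X$ is everywhere positive. Hence $0<\varepsilon<1$, and $\Phi(\mu,\lambda V)$ is strictly increasing in $\lambda$ by (1). No pair with a smaller determinant can then satisfy the constraint in (S). Every solution of (M) is therefore a solution of (S). □
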